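# The Weight at Which One Pattern Erases All Other Local Minima of a Quasi-Hebbian Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the local minima of a quadratic functional of $N$ binary variables whose matrix is built from $M\approx\alpha N$ random binary patterns. One pattern has weight $\tau$ and the others have weight 1. For every load $\alpha$ we give an explicit constant $t_c(\alpha)$ such that, when $\tau/N$ exceeds it, the heavy pattern and its negative are the only local minima with high probability. For sufficiently small $\alpha$ and even $N$ we prove that this threshold is sharp. Below it the number of minima is exponential, and we determine its exact growth rate. As $\alpha\to0$, the critical weight is asymptotic to $\frac M2\ln\frac NM$.

## 1 Introduction

We study the functional

$$E(S)=-\frac1{N^2}\sum_{i,j=1}^NJ_{ij}S_iS_j,\qquad J_{ij}=\sum_{\mu=1}^Mr_\mu\xi_i^\mu\xi_j^\mu,\qquad S\in\{\pm1\}^N. \tag{1}$$

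The patterns $\xi^\mu$ are independent and uniform, and $M/N\to\alpha>0$. A *local minimum* is a configuration whose energy cannot be lowered by flipping one spin.

Equal weights give the Hopfield model [2]. Minima near the patterns and their mixtures were constructed rigorously in [3]–[5]. Gardner [6] calculated the mean number of all minima by a saddle-point method. The free energy is now known [7], but it does not count local minima.

Karandashev, Kryzhanovsky and Litinskii [1] asked how unequal weights rebuild the landscape, and examined the case

$$r_1=\tau\ge0,\qquad r_2=\dots=r_M=1. \tag{2}$$

Their replica-symmetric equation follows the minima attached to individual patterns. It predicts changes at weights independent of $N$, such as $\tau=3$ and $\tau\approx5.568$. It leaves open how heavy the pattern must be to become the only minimum, and how many minima remain until then. We answer both questions exactly for small $\alpha$ and even $N$, and prove the upper bounds for all $\alpha$ and $N$.

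The relevant weight is of order $N$. At a configuration orthogonal to $\xi^1$, the heavy pattern favours every flip by the same amount. The configuration therefore survives only if the other patterns give *every* spin a stability margin $\tau/N$.

Mean numbers of states with a margin were studied in the physics literature [8]. The closest rigorous work concerns independent couplings: Minzer, Sah and Sawhney [9] and Dandi, Gamarnik and Zdeborová [10] found the largest margin for random graphs and the Sherrington–Kirkpatrick model. Like them, we use a second moment. We combine it with concentration, as in [11], and with Lindeberg replacement [12]. Two further arguments are needed here. A shift of the local fields gives bounds that are uniform over all mixtures of patterns. A reserve of $o(N)$ patterns turns approximate minima into exact ones.

Section 2 gives the equation for the number of minima and states the results. Section 3 contains the proofs. Section 4 discusses their scope.

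## 2 Principal Equation

Put $n=M-1$. Let $\Xi$ be the $N\times n$ matrix with columns $\xi^2,\dots,\xi^M$ and rows $\xi_i$. Write

$$m=m(S)=\Xi^{T}S/N,\qquad b=\tau\,S\cdot\xi^1/N .$$

Then $S$ is a local minimum if and only if

$$S_i(\xi_i\cdot m+b\,\xi_i^1)\ge (n+\tau)/N\quad\text{for all }i. \tag{3}$$

Let $\mathcal N$ be the number of local minima. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $\kappa>0$ define

$$\Gamma(\sigma,y)=\frac\alpha2\ln\frac{e\sigma^2}\alpha+\frac{y^2}{2\sigma^2}-y+\ln 2\Phi\Big(\frac{y-\kappa}\sigma\Big),\qquad \Sigma(\kappa)=\sup_{\sigma>0}\inf_{y\in\mathbb R}\Gamma(\sigma,y), \tag{4}$$

$$t_c=\inf\{t\ge0:\ \Sigma(\alpha+t)<0\}.$$

The value $\Sigma(\alpha)$ is Gardner's exponent. Below, "whp" means with probability tending to one.

**Theorem 1 (every load).** Let $\alpha>0$ and $\liminf\tau/N\ge t\ge0$. The following hold whp.

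(a) $\ln\mathcal N\le N\max\{\Sigma(\alpha+t),0\}+o(N)$.

(b) If $t>t_c$, the local minima are exactly $\xi^1$ and $-\xi^1$.

(c) If $\delta<1/2$ and $\sqrt\alpha+2(1+\sqrt\alpha)\sqrt\delta<\sqrt{\alpha+t}$, no local minimum lies within Hamming distance $\delta N$ of any of $\xi^2,\dots,\xi^M$.

**Theorem 2 (small load).** There is $\alpha_0>0$ with the following property. Let $\alpha<\alpha_0$ and $\tau/N\to t\in[0,t_c)$. Then, along even $N$,

$$\frac1N\ln\mathcal N\to\Sigma(\alpha+t)>0\quad\text{in probability.}$$

Along odd $N$, if $2t<t_c$, then $\ln\mathcal N\ge N\Sigma(\alpha+2t)-o(N)$ whp. As $\alpha\to0$, uniformly in $0\le t\le t_c$,

$$\Sigma(\alpha+t)=\frac\alpha2\ln\frac2{\pi e\alpha}-t+O(\alpha^2\ln^2\alpha),\qquad t_c=\frac\alpha2\ln\frac2{\pi e\alpha}+O(\alpha^2\ln^2\alpha). \tag{5}$$

We first record the properties of (4). Put $\chi=\sqrt{2/\pi}$, let $\sigma_1$ be the positive root of $\sigma^2=\chi\sigma+\kappa$, and set

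$$G(X)=\frac\alpha2\ln\frac{eX}\alpha+\frac{y^2}{2X}-y,\qquad y=\min(X,\kappa).$$

**Lemma 1.**

(i) $\Sigma$ is continuous and strictly decreasing, and tends to $-\infty$.

(ii) On $(0,\kappa]$ we have $G\le0$, with equality only at $X=\alpha$. On $(\kappa,\sigma_1^2)$ we have $G<\max\{G(\kappa),\Sigma(\kappa)\}$. For $\sigma\ge\sigma_1$ the infimum in (4) is attained at some $y\in[\kappa,\sigma^2]$.

(iii) Let $\alpha$ be small, $\kappa\ge\alpha$ and $\Sigma(\kappa)>0$. Then $\kappa=O(\alpha\ln\frac1\alpha)$. There is an optimal pair $(\sigma,y)=(\lambda,\theta\lambda)$ with $0<\theta\le4\kappa$ and $\lambda=\chi+O(\kappa)$. Moreover (5) holds.

*Proof.* For a standard normal $g$ and $\theta=y/\sigma$,

$$e^{\theta^2/2}\,2\Phi\Big(\frac{y-\kappa}\sigma\Big)=\mathbb E\,e^{\theta|g|}\mathbf 1\{|g|\ge\kappa/\sigma\}.$$

Thus $\Gamma$ is strictly convex in $y$. Its infimum over $y$ is $-\infty$ for $\sigma^2\le\kappa$, is smooth for $\sigma^2>\kappa$, and is upper semicontinuous in $(\sigma,\kappa)$. The choice $y=\sigma^2$ shows that it tends to $-\infty$ as $\sigma\to\infty$, uniformly in $\kappa$. Since $\Gamma$ strictly decreases in $\kappa$, (i) follows.

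The first claim of (ii) is the inequality $1+\ln x\le x$. The derivative $\partial_y\Gamma$ is positive at $y=\sigma^2$, and equals $\kappa/\sigma^2-1+\chi/\sigma$ at $y=\kappa$. This gives the third claim, and also $G(\sigma_1^2)=\inf_y\Gamma(\sigma_1,y)\le\Sigma$. The second claim follows because $G$ is strictly convex in $\ln X$ on $[\kappa,\infty)$.

In (iii), the bound $\inf_y\Gamma\le G(\sigma^2)$ and (ii) force a maximizer $\lambda\ge\sigma_1$. Put $\zeta=\theta-\kappa/\lambda\in[0,\theta]$. The stationarity equations are

$$\lambda=\theta+\frac{\phi(\zeta)}{\Phi(\zeta)},\qquad \alpha=\theta^2+\zeta\,\frac{\phi(\zeta)}{\Phi(\zeta)}. \tag{6}$$

They give, in turn, $\theta\le\sqrt\alpha$, $\zeta\le2\alpha$, $\frac12\le\lambda\le1$, $\kappa\le\theta\le4\kappa$ and $\lambda=\chi+O(\kappa)$. Substitution in (4) yields

$$\Sigma=\frac\alpha2\ln\frac{2e}{\pi\alpha}-\kappa+O(\kappa^2).$$

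Positivity of $\Sigma$ then bounds $\kappa$. Finally, for every $\kappa$ we have $\Sigma\ge G(\sigma_1^2)\ge\frac\alpha2\ln\frac{2e}{\pi\alpha}-\kappa$. Together these give (5). ∎

Constants $c,C>0$ do not depend on $N$. We use the standard bound $\|\Xi\|\le(1+\sqrt\alpha+o(1))\sqrt N$ whp [13]. For Gaussian entries, $\|\Xi\|\le C\sqrt N$ with probability at least $1-e^{-N}$.

To compare binary and Gaussian patterns we smooth the constraints. Put

$$\varepsilon=N^{-1/10},\qquad \beta=N^{1/40},\qquad V(x)=\frac{x_+^4}{1+x_+^4},\qquad K(x)=\prod_\mu\frac{\sqrt N}{\pi\varepsilon\cosh(\sqrt Nx_\mu/\varepsilon)},$$

and let $Q=\{w:|w|_\infty\le2\ln N/\sqrt N\}$. Note that $V(x)\le x_+^2$. The function $K$ is a probability density, and

$$|\ln K(x)-\ln K(x')|\le\sqrt N\,|x-x'|_1/\varepsilon. \tag{7}$$

Call $x$ *typical* if $|x|\le C\varepsilon$ and $|x|_\infty\le\ln N/\sqrt N$. Typical vectors have $K$-mass at least $1/2$.

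**Lemma 2.** Let $F(\Xi)=\ln\int e^{\Psi_\omega(\Xi)}\,d\omega$, for a finite measure $d\omega$. Suppose that the $j$-th derivative of $\Psi_\omega$ in each single entry of $\Xi$ is $O(N^{-2j/5})$ for $j=1,2,3$, uniformly. Then $\mathbb EF$ and $\ln\mathbb Ee^F$ change by $o(N)$ when the signs in $\Xi$ are replaced by standard Gaussians. Under both laws,

$$\mathbb P(|F-\mathbb EF|>x)\le2\exp(-cx^2N^{-6/5}).$$

*Proof.* The function $F$ satisfies the same derivative bounds. Replace one entry at a time, and expand $F$ or $e^F$ to second order around the value zero of that entry. The first two moments agree. Each replacement therefore changes $\mathbb EF$ by $O(N^{-6/5})$, and $\mathbb Ee^F$ by a factor $1+O(N^{-6/5})$. There are $O(N^2)$ entries. The tail bound is McDiarmid's inequality or Gaussian concentration. ∎

## 3 The Case of One Heavy Pattern

### 3.1 Disappearance of the minima

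*Proof of Theorem 1.* Fix $0<\kappa<\kappa_0<\alpha+t$. For large $N$ the right side of (3) exceeds $\kappa_0$. We work on the event $\|\Xi\|\le C\sqrt N$, where $|m(S)|\le C$ for all $S$.

*Large overlaps.* To each minimum attach the record $(b,A,m_A)$, where $A=\{\mu:|m_\mu|>\ln N/\sqrt N\}$. Since $|A|\le CN/\ln^2N$, there are $e^{o(N)}$ possible records.

Fix a record $(b,A,u)$. Let a prime denote restriction to the $n'=n-|A|$ columns outside $A$. The variables

$$B_i=b\,\xi_i^1+\sum_{\mu\in A}u_\mu\xi_i^\mu$$

are i.i.d. and independent of $\Xi'$.

For $w\in\mathbb R^{n'}$ write $\sigma=|w|$. If $\sigma\le\sigma_1$, take $y=\min(\sigma^2,\kappa)$. Otherwise let $y$ be the minimizer in (4). In both cases $0\le y\le\sigma^2$. Define

$$\Psi(S,w)=\ln K(m'-w)-\beta\sum_iV\big(\kappa_0-S_i(\xi_i'\cdot w+B_i)\big)+\frac{yN}{\sigma^2}(m'\cdot w-\sigma^2).$$

Suppose that $S$ is a minimum with the given record and that $m'-w$ is typical. Then $w\in Q$, and the last two terms are $O(\beta\varepsilon^2N+\varepsilon N)=o(N)$. The number of such minima is therefore at most

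$$e^{o(N)}\sum_S\int_{Q\cap\{|w|\le C\}}e^{\Psi(S,w)}\,dw. \tag{8}$$

*The mean of (8).* By Lemma 2, applied conditionally on $B$, we may take $\Xi'$ Gaussian. Then $g=\Xi'w/\sigma$ is standard normal.

Given $g$, the vector $m'$ lies on a fixed hyperplane, where its density is at most $(N/2\pi)^{(n'-1)/2}$. By (7), the integral of $K$ over any hyperplane is at most $CN/\varepsilon$. Integration over the sphere $|w|=\sigma$ thus contributes $(e\sigma^2N/n')^{(n'-1)/2}$, up to a polynomial factor.

The remaining terms factor over $i$, and $e^{-\beta V(\kappa_0-x)}\le\mathbf 1\{x\ge\kappa\}+o(1)$. Shifting the Gaussian variable gives

$$\sum_{S_i=\pm1}\mathbb E\,e^{yS_ig_i/\sigma}\mathbf 1\{S_i(\sigma g_i+B_i)\ge\kappa\}=e^{y^2/2\sigma^2}(1+W),$$

$$W=\operatorname{sgn}(y-\kappa)\,\mathbb P\big(|\sigma g_i+B_i|<|y-\kappa|\big).$$

Hence the radius $\sigma$ contributes at exponential rate at most

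$$\frac\alpha2\ln\frac{e\sigma^2}\alpha+\frac{y^2}{2\sigma^2}-y+\ln(1+W+o(1)). \tag{9}$$

For $\sigma\le\sigma_1$ we have $W\le0$, so (9) is at most $G(\sigma^2)+o(1)$. For $\sigma\ge\sigma_1$ we have $y\ge\kappa$. A centred interval has the largest Gaussian measure among its translates, so $W$ is largest when $B_i=0$. Thus (9) is at most $\Sigma(\kappa)+o(1)$. Lemma 1(ii) and Markov's inequality prove (a), on letting $\kappa\uparrow\alpha+t$.

*Strict negativity.* Now let $t>0$ and choose $\kappa>\alpha$. Let $S\ne\pm\xi^1$ be a minimum. We may suppose that $k=S\cdot\xi^1\ge0$. By (3), each of the $(N-k)/2\ge1$ spins opposed to $\xi^1$ has $|\xi_i\cdot m|\ge b$. Hence

$$b^2(N-k)/2\le|\Xi m|^2\le CN.$$

This first gives $b=O(\sqrt N)$, so $k=bN/\tau=O(\sqrt N)$. Used again, it gives $b=O(1)$. We therefore need only records with $\mathbb EB_i^2\le C$.

For these records $W\le-c$ when $\sigma^2$ is near $\alpha$, because there $y=\sigma^2$ is bounded away from $\kappa$. Elsewhere on $(0,\kappa]$, $G$ is bounded above by a negative constant. So the whole range $\sigma^2\le\kappa$ has an exponentially small mean.

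If $t>t_c$, choose $\kappa$ with $\Sigma(\kappa)<0$. By Lemma 1(ii), the range $\sigma^2\ge\kappa$ is then exponentially small too. The configurations $\pm\xi^1$ satisfy (3), since $|\xi_i\cdot m|\le C\sqrt N=o(\tau)$. This proves (b).

For (c), Bernstein's inequality shows that whp, for every $\mu\ge2$, the squared overlaps of $\xi^\mu$ with the other columns of $\Xi$ sum to $\alpha+o(1)$. If $S$ is within distance $\delta N$ of $\xi^\mu$, then $\mu\in A$ and

$$|m'|\le\sqrt\alpha+2(1+\sqrt\alpha)\sqrt\delta+o(1).$$

For $\kappa$ close to $\alpha+t$, only the range $\sigma^2\le\kappa$ occurs. Also, whp $\pm\xi^1$ are not within this distance of any other pattern. ∎

### 3.2 Approximate minima for Gaussian patterns

From now on $\alpha$ is small, $\kappa\ge\alpha$ and $\Sigma=\Sigma(\kappa)>0$. Take $\lambda,\theta$ from Lemma 1(iii), and put $a=\kappa/\lambda$ and $\eta=N^{-1/3}$. In this subsection $\Xi$ is Gaussian.

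For a unit vector $w$ let $h=\Xi w$ and $S=\operatorname{sgn}h$. Let $m_\perp$ be the component of $m(S)$ orthogonal to $w$. Call $w$ *good* if $|w|_\infty\le\ln N/\sqrt N$ and

$$\min_i|h_i|\ge a,\qquad\Big|\frac1N\sum_i|h_i|-\lambda\Big|\le\eta,\qquad|m_\perp|\le\eta. \tag{10}$$

A good $w$ satisfies $|m(S)-\lambda w|\le2\eta$.

**Lemma 3.** With probability at least $e^{-C\eta N}$, the good vectors give at least $e^{N\Sigma-o(N)}$ distinct configurations.

*Proof.* Let $U$ be the normalized surface measure of the set of good vectors.

*First moment.* Let $\psi(x)$ be proportional to $e^{\theta|x|}\mathbf 1\{|x|\ge a\}$, with $\int\psi\phi=1$. By (6), $|x|$ has mean $\lambda$ under the density $\psi\phi$. Changing to this measure shows that the first two conditions of (10) have probability

$$P_1=e^{-ND+O(\eta N)},\qquad D=\frac\alpha2\ln\frac{e\lambda^2}\alpha-\Sigma.$$

On this event $\prod_i\psi(h_i)=e^{ND+O(\eta N)}$.

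Given $h$, the vector $m_\perp$ is $N(0,I_{n-1}/N)$. So the third condition has probability $P_2=(eN\eta^2/n)^{n/2}e^{O(\eta N)}$. Thus $\mathbb EU=(1-o(1))P_1P_2$.

The good vectors giving a fixed $S$ lie in a cap around $m(S)/|m(S)|$. Its measure is at most $v=(\eta/\lambda)^ne^{C\eta N}$, and $\mathbb EU/v=e^{N\Sigma+o(N)}$. By the Paley–Zygmund inequality it suffices to prove

$$\mathbb EU^2\le e^{O(\eta N)}(\mathbb EU)^2. \tag{11}$$

*Second moment.* For two vectors $w,w'$ write $q=w\cdot w'$, $s=\sqrt{1-q^2}$ and $\rho=S\cdot S'/N$. Let $H$ be the binary entropy, and fix a small $\delta_1>0$ with $H(\delta_1)<\Sigma/2$. Pairs with $|\rho|\ge1-2\delta_1$ contribute at most $2e^{NH(\delta_1)}v\,\mathbb EU$, which is negligible. We discard them, so $1-\rho^2\ge c$.

Given $h,h'$, the components of $m(S)$ and $m(S')$ orthogonal to both $w$ and $w'$ are Gaussian with correlation $\rho$. They both have length at most $\eta$ with probability at most $P_2^2(1-\rho^2)^{-n/2}e^{O(\eta N)}$.

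The density of $q$ is at most $Ns^{n-3}$, so the range $s\le1/N$ is negligible. Put $X=\lambda^2s^2/(1-\rho^2)$. It remains to bound by $e^{O(\eta N)}$, uniformly in $q$ and $\rho$, the quantity

$$T=(X/\lambda^2)^{n/2}\,\mathbb P(\mathcal E)/P_1^2 .$$

Here $\mathcal E$ is the following event. Both $h$ and $h'$ satisfy the first two conditions of (10), their signs have overlap $\rho$, and

$$(S'-\rho S)\cdot z\ge N(\lambda s-3\eta),\qquad\text{where } h'=qh+sz. \tag{12}$$

To see that goodness implies (12), write $w'=qw+s\hat e$ with $\hat e$ a unit vector orthogonal to $w$. Then $z=\Xi\hat e$, $|m(S)\cdot\hat e|\le\eta$ and $m(S')\cdot\hat e\ge\lambda s-2\eta$.

Condition on $h$; the vector $z$ is independent standard normal. Take $0\le y\le X$ and $u=y/(\lambda s)$, which is bounded. For each candidate $S'$, apply the exponential Markov inequality to (12), and then shift $z$ by $u(S'-\rho S)$. Since $|S'-\rho S|^2=N(1-\rho^2)$,

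$$\mathbb P(\mathcal E\mid h)\le e^{N(y^2/2X-y)+O(\eta N)}\sum_{S'}\prod_i\mathbb P\big(S_i'(qh_i+sz_i-su\rho S_i)\ge a-su\ \big|\ h\big). \tag{13}$$

The sum runs over configurations with overlap $\rho$. There are three cases.

*Case 1: $X\le1/2$.* Take $y=\min(X,\kappa)$, so that $su\le a$. For each $i$ the events for $S_i'=1$ and $S_i'=-1$ are almost surely disjoint, so the sum in (13) is at most 1. Thus $N^{-1}\ln T\le G(X)-\Sigma+o(1)$. By Lemma 1(ii) this is uniformly negative, since $\sigma_1^2>2/\pi>1/2$.

*Case 2: $X>1/2$ and $|\rho|\ge0.98$.* Take $y=X$. The sum has at most $e^{NH(0.01)}\le e^{N/10}$ terms. Therefore

$$N^{-1}\ln T\le\frac\alpha2\ln\frac{eX}\alpha-\frac X2+\frac1{10}+o(1),$$

which is uniformly negative for small $\alpha$.

*Case 3: $X>1/2$ and $|\rho|<0.98$.* Then $|q|\le0.991$. The constants in the next two displays and in the comparison after them are absolute, apart from the one in $O(\eta N)$. For standard normals $x,x'$ with correlation $q$, put

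$$I(q)=\mathbb E\,\psi(x)\psi(x'),\qquad r(q)=\mathbb E\big[\psi(x)\psi(x')\operatorname{sgn}(xx')\big]/I(q).$$

Drop (12), change measure by $\prod_i\psi(h_i)\psi(h_i')$, and apply Hoeffding's inequality to the overlap. This gives

$$T\le e^{O(\eta N)}\exp\Big(N\Big[\frac n{2N}\ln\frac{1-q^2}{1-\rho^2}+\ln I(q)-\frac{(\rho-r(q))^2}2\Big]\Big). \tag{14}$$

On this range of $q$, the bivariate normal density and its first two $q$-derivatives are bounded by $Ce^{-c(x^2+x'^2)}$. Since $a,\theta=O(\kappa)$, we have $\int|\psi-1|e^{-cx^2}dx=O(\kappa)$.

The function $I(q)-1=\mathbb E(\psi(x)-1)(\psi(x')-1)$ is even and vanishes at zero. It is therefore $O(\kappa^2q^2)$. Similarly $r(q)=\frac2\pi\arcsin q+O(\kappa|q|)$. So $|r(q)|\le c_1|q|$ for some absolute $c_1<1$.

Fix $c_2\in(c_1,1)$, and recall that $\kappa^2=o(\alpha)$ as $\alpha\to0$.

- If $|\rho|\le c_2|q|$, the first term in the bracket of (14) is at most $-c\alpha q^2$. It dominates the second.
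- If $|\rho|>c_2|q|$, the third term is at most $-c\rho^2$. The first two total at most $C\alpha\rho^2$.

For small $\alpha$ the bracket is nonpositive in both situations. This proves (11). ∎

### 3.3 Approximate minima for binary patterns

**Lemma 4.** Let $\Xi$ have independent uniform signs, and fix $\kappa_1<\kappa$. Whp at least $e^{N\Sigma-o(N)}$ configurations satisfy

$$\sum_i\big(\kappa_1-S_i\,\xi_i\cdot m(S)\big)_+^2\le CN^{39/40}. \tag{15}$$

*Proof.* Define

$$Z=e^F=\sum_S\int_QK(m(S)-w)\exp\Big(-\beta\sum_iV(\kappa-S_i\,\xi_i\cdot w)\Big)dw.$$

Each $S$ contributes at most 1.

*A lower bound on $Z$.* First let $\Xi$ be Gaussian with $\|\Xi\|\le C\sqrt N$, and let $S$ come from a good vector $w^*$. Integrate over $w=\lambda w^*+x$ with $x$ typical. By (7), $S$ contributes at least $\frac12\exp(-C\eta N/\varepsilon-C\beta\varepsilon^2N)=e^{-o(N)}$.

By Lemma 3, $F\ge N\Sigma-o(N)$ with probability at least $e^{-CN^{2/3}}$. The tail bound of Lemma 2 then gives $\mathbb EF\ge N\Sigma-o(N)$. Applying Lemma 2 again, $F\ge N\Sigma-o(N)$ whp for binary patterns.

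Now take binary patterns, and normalize the integrand of $Z$ to a probability measure on pairs $(S,w)$. Put $k=\lfloor N^{17/20}\rfloor$. We claim that whp most of its mass satisfies

$$\sum_iV(\kappa-S_i\,\xi_i\cdot w)\le\frac N\beta,\qquad|m-w|_1\le C\varepsilon\sqrt N,\qquad\max_{|A|=k}|m_A|\le N^{-1/50}. \tag{16}$$

Pairs violating the first condition contribute at most $2^Ne^{-N}$ to $Z$. The same bound holds for the second, by the exponential tails of $K$.

*The third condition.* Let $Z_A$ and $\langle\cdot\rangle_A$ be the partition function and the average with the columns in $A$ deleted. They are independent of those columns, and $\mathbb Ee^{N|m_A(S)|^2/4}\le2^{k/2}$ for each fixed $S$. By Markov's inequality and a union bound, whp

$$\big\langle e^{N|m_A|^2/4}\big\rangle_A\le N^{2k}\quad\text{for every }|A|=k. \tag{17}$$

In particular $\langle|m_A|\rangle_A\le\sqrt{8k\ln N/N}$.

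Restoring the columns changes the $V$-term in the exponent by at most

$$C\beta|\Xi_Aw_A|_1\le CN^{19/20}\ln N.$$

By (7), integrating the factors of $K$ over $w_A$ gives a number between $\frac12e^{-\sqrt{kN}|m_A|/\varepsilon}$ and 1. Jensen's inequality yields $Z\ge Z_A\exp(-CN^{19/20}\ln N)$. By (17), the mass of $\{|m_A|>N^{-1/50}\}$ is at most

$$N^{2k}\exp\big(CN^{19/20}\ln N-N^{24/25}/4\big).$$

Summing over $A$ proves the claim.

*Conclusion.* At least $Z/2$ configurations therefore have a partner $w\in Q$ satisfying (16). The $k$ largest coordinates of $m-w$ have squared norm $O(N^{-1/25})$. The others have squared norm at most $|m-w|_1^2/k=O(N^{-1/20})$.

At most $CN/\beta$ spins have $S_i\,\xi_i\cdot w<\kappa_1$. Flip those for which this quantity is negative. The operation is at most $e^{o(N)}$-to-one, and it moves $m$ by $O(\beta^{-1/2})$. Afterwards

$$\sum_i(\kappa_1-S_i\,\xi_i\cdot w)_+^2\le CN/\beta,\qquad|\Xi(m-w)|^2\le CN/\beta,$$

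which gives (15). ∎

### 3.4 Exact minima

Condition (3) allows no exceptional spin, and (15) allows many. The next lemma removes all of them at once, by selecting within the family.

**Lemma 5.** Let $\mathcal F\subset\{\pm1\}^N$ have at least $e^{c_0N}$ elements, where $c_0>0$. To each $S\in\mathcal F$ attach a vector $d(S)$ of nonnegative integers with $|d(S)|^2\le CN^{39/40}$. Let $Y$ be an $N\times p$ matrix of independent uniform signs, with $p=\lfloor N^{79/80}\rfloor$. Whp at least $|\mathcal F|e^{-o(N)}$ members satisfy

$$S_i(YY^TS)_i/N\ge d_i(S)-o(1)\quad\text{for all }i,$$

with a uniform error term.

*Proof.* There are $e^{o(N)}$ choices of $d$ and of signs on its support $D$. Passing to a subfamily, assume that these are common to all members. Changing signs of rows, assume that $S_i=1$ on $D$. Write $Y_i$ for the rows of $Y$.

By Hoeffding's inequality, whp $N^{-1}\sum_{j\in D}Y_i\cdot Y_j=o(1)$ for all $i$. It remains to study

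$$Y_i\cdot\tilde m,\qquad\text{where }\tilde m=\frac1N\sum_{j\notin D}S_jY_j.$$

*Orienting the columns.* If $d\ne0$, multiply column $\mu$ by

$$\operatorname{sgn}\Big(g_\mu+\sum_{i\in D}d_iY_{i\mu}/|d|\Big),$$

where the $g_\mu$ are auxiliary independent standard normals. This leaves $YY^T$ unchanged. The rows outside $D$ remain uniform and independent of the rows in $D$.

For $i\in D$, the entries of row $i$ are now i.i.d. with mean

$$\mathbb P\Big(\Big|g_\mu+\sum_{j\ne i}d_jY_{j\mu}/|d|\Big|<d_i/|d|\Big)\ge c\,d_i/|d|,$$

where the probability refers to the original signs. Put $v_i=p^{-1/2}\sum_\mu Y_{i\mu}$. Hoeffding's inequality gives, whp,

$$v_i\ge c\,d_iN^{1/160}\quad(i\in D),\qquad|v_i|\le\ln N\quad(i\notin D). \tag{18}$$

Let $\tilde m_\perp$ be the part of $\tilde m$ orthogonal to $(1,\dots,1)$. Then

$$Y_i\cdot\tilde m=v_iR(S)+Y_i\cdot\tilde m_\perp,\qquad R(S)=\frac1N\sum_{j\notin D}v_jS_j. \tag{19}$$

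*Selecting configurations.* Put $\delta=1/\ln^2N$. For $S$ uniform on $\mathcal F$, let $\pi_i=\mathbb E[S_i\mid S_1,\dots,S_{i-1}]$. Reweight the product law of $(S,v)$ by

$$L=\prod_{i\notin D}\big(1+\delta\operatorname{sgn}(v_i)(S_i-\pi_i)\big)\le e^{2\delta N},$$

with $\operatorname{sgn}0=0$. The average of $L$ over $S$ is 1 by the martingale property. Its average over $v$ is 1 by symmetry. So both marginals are unchanged.

Given $S$, the $v_i$ with $i\notin D$ are still independent. They have bounded variances and means $\delta\,\mathbb E|v_i|\,(S_i-\pi_i)$, where $c\le\mathbb E|v_i|\le1$.

A member of $\mathcal F$ is determined by the set of steps at which it takes the less likely value, with ties resolved by a fixed rule. As $|\mathcal F|$ is exponentially large, all but a vanishing fraction of its members have at least $cN$ such steps. For these members,

$$cN\le\sum_{i\notin D}(1-S_i\pi_i)\le2N.$$

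By Chebyshev's inequality, whp under the reweighted law,

$$c\delta\le R(S)\le3\delta. \tag{20}$$

Since $L\le e^{2\delta N}$, whp over $v$ at least $\frac12|\mathcal F|e^{-2\delta N}$ members satisfy (20). By (18), for these members $v_iR(S)\ge d_i$ on $D$, and $v_iR(S)=o(1)$ off $D$.

*The remaining noise.* Return to the original law. Condition on $v$ and on the rows in $D$; this fixes the selected members. The other rows are independent uniform permutations of fixed sign vectors. For a fixed $S$ we have $\mathbb E|\tilde m_\perp|^2\le p/N$, so $|\tilde m_\perp|\le N^{-1/200}$ whp.

If $x$ is a uniformly permuted sign vector and $f$ has coordinate sum zero, then

$$\mathbb P(|x\cdot f|>|f|\ln N)\le2(p+1)e^{-\ln^2N/2}.$$

Indeed, $x$ is a vector of i.i.d. biased signs conditioned on an event of probability at least $1/(p+1)$, and Hoeffding's inequality applies.

For $i\notin D$, apply this to row $i$, after removing its own contribution to $\tilde m_\perp$. That contribution changes $Y_i\cdot\tilde m_\perp$ by at most $p/N$. For $i\in D$, apply it using the exchangeability of the coordinates of $\tilde m_\perp$.

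Thus each selected $S$ has $\max_i|Y_i\cdot\tilde m_\perp|=o(1)$ whp, uniformly in $S$. By Markov's inequality, whp at least half of them do. Now (19) proves the lemma. ∎

*Proof of Theorem 2.* The upper bound is Theorem 1(a), and (5) is in Lemma 1. Let $N$ be even. Choose $\alpha+t<\kappa_2<\kappa_1<\kappa$ with $\Sigma(\kappa)>0$.

Reserve $p$ of the unit-weight patterns as $Y$, and apply Lemma 4 to the remaining unit-weight patterns. The resulting family is independent of $\xi^1$. So whp at least half of its members have $|S\cdot\xi^1|\le N^{3/4}$.

For each of these, flip at most $N^{3/4}$ spins to make $S\cdot\xi^1=0$. Since $|\Xi m|^2\le CN$, we can choose them among the spins with $|\xi_i\cdot m|\le C$. The fields change by $O(N^{3/4})$ in squared norm, so (15) persists. The family loses a factor of at most $e^{o(N)}$.

Set $d_i=\lceil(\kappa_2-S_i\,\xi_i\cdot m)_+\rceil$. Since $\kappa_2<\kappa_1$, (15) gives $|d|^2\le CN^{39/40}$. Now restore the reserved patterns. By Lemma 5, whp at least $e^{N\Sigma(\kappa)-o(N)}$ configurations have

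$$b=0,\qquad S_i\,\xi_i\cdot m\ge\kappa_2-o(1)\quad\text{for every }i.$$

They satisfy (3) strictly. Let $\kappa\downarrow\alpha+t$.

For odd $N$, make $S\cdot\xi^1=\pm1$. Then $|b|=\tau/N$, and the same argument works with $\kappa_2>\alpha+2t$. ∎

## 4 Discussion and Conclusions

For small load and even $N$, formula (5) says that below the threshold

$$\mathcal N\approx\Big(\frac{2N}{\pi eM}\Big)^{M/2}e^{-\tau},$$

with an error $O(N\alpha^2\ln^2\alpha)$ in the logarithm. To this accuracy, each unit of weight divides the number of minima by $e$. A weight $\tau=o(N)$ leaves the growth rate unchanged, for either parity of $N$. This range includes all the critical values predicted in [1]. To clear the landscape, the heavy pattern must outweigh all the others combined by a factor of about $\frac12\ln(N/M)$.

Theorem 1(c) shows that the other memories go first. Any fixed $t>0$ empties a neighbourhood of every unit-weight pattern, while at small load and even $N$ exponentially many spurious minima remain for all $t<t_c$.

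The proofs also determine the largest stability margin in the ordinary Hopfield model. Set $b=0$ in Section 3.1, and omit the balancing against $\xi^1$ in Section 3.4. For $\alpha<\alpha_0$ this gives

$$\max_S\min_i\ \frac1NS_i\sum_{j\ne i}J_{ij}S_j\ \longrightarrow\ t_c(\alpha)\quad\text{in probability.}$$

Three questions are not settled here. First, we have not computed $\alpha_0$, and we have not proved that $t_c$ is sharp at larger loads. Second, for odd $N$ and small load we locate the critical weight only between $t_cN/2$ and $t_cN$. Third, our count does not decide whether minima close to the unit-weight patterns survive beyond the finite breakdown weight predicted in [1].
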